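\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fZ}{\mathfrak{Z}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bu}{\bm{u}}
\newcommand{\by}{\bm{y}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\bt}{\bm{\tau}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Gam}{\bm{\Gamma}}
\newcommand{\Lam}{\bm{\Lambda}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Av}{Av}
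\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{Sparse Reinforcement Learning in Polynomial Time\\ When Only the Q-Functions Are Sparse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work shows that a reinforcement-learning (RL) agent can select features while it explores, in
polynomial time and without a linear model of the dynamics. The Q-function of every policy is assumed
to be a linear combination of $d$ unknown features out of $n$ candidates. An algorithm is given that
finds an $\epsilon$-optimal policy from ordinary episodes. The number of episodes grows like $\log^2 n$
and is polynomial in $d$, $1/\epsilon$, the horizon, the number of actions, the size of the weights, and
an exploration constant that is at most the coverability coefficient. No simulator, exploratory policy,
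eigenvalue condition, or optimization oracle is used. Without a given exploratory policy, such a
guarantee was previously available for sparse linear Markov decision processes, whose transition
probabilities are themselves linear. The exploration constant cannot be omitted. The main step is a
forecasting problem, posed as a non-monotone inclusion and solved on average. The forecasts that matter
are shown to be close to multiples of differences of Q-functions, so that they can serve as exploration
objectives. The polynomials have very large degree, and the result is one of complexity theory.
\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{inear} approximation of Q-functions is the classical way to apply reinforcement
learning (RL) to large Markov decision processes (MDPs)~\cite{lspi}. Good features are rarely known in
advance, so it is natural to supply a large dictionary and let the agent select from it. In regression
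this costs little: $d$ relevant features among $n$ can be exploited in polynomial time from a number of
samples that is logarithmic in $n$. In RL the agent must also find informative data. Until it has reached
the rewarding states, no feature may look relevant, and yet it cannot afford to explore along all $n$
features.

\subsection{Feature selection in RL}

A long line of work regularizes least-squares temporal-difference policy evaluation by the $\ell_1$
norm~\cite{kolter,ghavamzadeh,geist}. Suzuki and Slavakis~\cite{suzuki} use a non-convex penalty instead
and treat the resulting fixed-point problem as a non-monotone inclusion. Their bound on the learned
policies, like that of least-squares policy iteration~\cite{lspi}, is conditional on the Q-function of
every policy encountered being estimated with a small uniform error. Bounding this error is left open
in~\cite{suzuki}.

End-to-end guarantees are known for \emph{sparse linear MDPs}, in which the transition probabilities are
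linear in $d$ of the features. Hao \emph{et al.}~\cite{haobatch,haoonline} assume that a policy with a
well-conditioned feature covariance is available. Golowich, Moitra, and Rohatgi~\cite{gmr} removed this
assumption. They obtained a polynomial-time algorithm whose sample complexity is polynomial in $d$ and
$\log n$, which is the result closest to the present one.

\subsection{Linearly realizable Q-functions}

Policy iteration calls for a weaker hypothesis, namely that the Q-function of every policy be linear. It
is known as linear $Q^\pi$-realizability~\cite{du,lattimore}, and it does not force the dynamics to be
linear. With a simulator, it admits efficient algorithms~\cite{lattimore,yin}. From ordinary episodes,
Weisz, Gy\"orgy, and Szepesv\'ari~\cite{weisz} obtained polynomial sample complexity and asked for a
computationally efficient method. Mhammedi~\cite{mhammedi} gave a method that calls a cost-sensitive
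classification oracle, which is NP-hard to implement in the worst case. Ke, Zhang, and Wang~\cite{ke}
achieved polynomial time for deterministic transitions. Related recent results concern batch data that
already cover all policies~\cite{tkachuk,zheng}, or the different hypothesis of linear Bellman
completeness~\cite{lbc}.

These works allow a sample size polynomial in the total number of features, so they do not address
feature selection. The following question remains: \textit{if only the Q-functions are sparse, can a
near-optimal policy be learned in polynomial time from a number of episodes that is polylogarithmic in
the size of the dictionary?}

\subsection{Contributions}

\begin{enumerate}
\item The question is answered affirmatively (Theorem~\ref{thm:main}), with a bound that is polynomial in
an exploration constant $C$. The irrelevant features may be arbitrary bounded functions, and the
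transitions may be stochastic.
\item The constant $C$ is at most the coverability coefficient of~\cite{xie}. It is at most $d$ in sparse
linear MDPs, and it has a bound that is unaffected by pure-noise features
(Proposition~\ref{prop:C}). Without such a constant the answer is negative
(Proposition~\ref{prop:lower}).
\item The main tool is Theorem~\ref{thm:forecast}. It produces a short list of exploration objectives in
which the entries that matter are nearly realizable, although the agent knows neither these entries nor
the relevant features.
\end{enumerate}

\subsection{Prior art on the techniques}

Several ingredients are borrowed. That transitions behave linearly at states where the action matters is
due to~\cite{weisz}; Lemma~\ref{lem:closure} is a version of this observation. From~\cite{gmr} come the
ideas of attaching an $\ell_1$-bounded vector to each sampled next state (an ``emulator''), of looking
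more than one step ahead, and of keeping a backup collection of policies. The convex program that builds
the emulator there relies on linear dynamics and need not be feasible here. It is replaced by defensive
forecasting~\cite{vovk}, in the form of the reduction of Farina and Perdomo~\cite{farina} from
multicalibration to online learning and expected variational inequalities~\cite{evi}. Planning is done by
policy search by dynamic programming~\cite{psdp}. The semidefinite program below is related to that
of~\cite{daspremont}, and the linear program to the Dantzig selector~\cite{dantzig}. The new step is the
proof that calibration forces individual forecasts to be nearly realizable.

\subsection{Structure of the manuscript}

Section~\ref{sec:prelim} fixes the model and recalls four standard facts. Section~\ref{sec:main} states
the main theorem and the algorithm. Section~\ref{sec:forecast} analyzes the forecasting step, and
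Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Let $\overline{1,n}\coloneqq\{1,\ldots,n\}$, and let $\bm e_i$ be the $i$th coordinate vector. For
$\bw\in\R^n$, put $\bar\bw\coloneqq\bw/\|\bw\|_1$, with the convention $0/0=0$ throughout. For a measure
$\rho$ on a finite set, let $\rho(F)\coloneqq\sum_z\rho(z)F(z)$ and $\|F\|_\rho\coloneqq\rho(F^2)^{1/2}$.

\subsection{Background on RL}

The MDP has disjoint finite layers of states $\fS_1,\ldots,\fS_H$, whose sizes enter no bound, and a set
$\mathfrak A$ of $A$ actions. Let $\fZ_h\coloneqq\fS_h\times\mathfrak A$. An episode starts from a fixed
distribution on $\fS_1$ and moves from $z\in\fZ_h$ to $x\in\fS_{h+1}$ with probability $\cP(x\mid z)$.
The state and the state-action pair at layer $h$ are $S_h$ and $Z_h$. The one-step loss $g$ is
nonnegative, and its sum along any trajectory, from any state, is at most $1$. Write
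$\cP f(z)\coloneqq\sum_x\cP(x\mid z)f(x)$.

Policies are randomized and Markov, and $\pi_0$ chooses every action uniformly. The law of $Z_h$ under
$\pi$, and also its state marginal, is denoted by $p_h^\pi$. Let
\[
Q^\pi(z)\coloneqq\E^\pi\Big[\sum_{t=h}^Hg(Z_t)\Bigm|Z_h=z\Big]\quad(z\in\fZ_h),\qquad
\mathcal J(\pi)\coloneqq\E^\pi\sum_{t=1}^Hg(Z_t).
\]
Let $\pi^*$ be a policy that is optimal from every state, and $Q^*\coloneqq Q^{\pi^*}$. For a function $F$
on $\fZ_h$, let $F(s,\pi)\coloneqq\sum_a\pi(a\mid s)F(s,a)$, and let $\Var F(s)$ be the variance of
$F(s,a)$ for a uniform action $a$.

Each pair has a feature vector $\bphi(z)\in[-1,1]^n$, and $\phi_{\bw}\coloneqq\bw^\top\bphi$. The agent can
only run episodes from the initial distribution. It observes the losses and, at each visited state, the
features of all actions. These are rational numbers whose bit length counts toward the input size.

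\begin{fact}[Performance difference~\cite{kakade}]\label{fact:pdl}
For a function $c$ on state-action pairs, let $Y_k\coloneqq\sum_{t=k}^hc(Z_t)$ and
$F_k(z)\coloneqq\E^{\pi'}[Y_k\mid Z_k=z]$. Then
$\E^\pi Y_1-\E^{\pi'}Y_1=\sum_{k=1}^h\E^\pi[F_k(S_k,\pi)-F_k(S_k,\pi')]$.
\end{fact}

\subsection{Background on convexity and online learning}

\begin{fact}[Barycentric spanner~\cite{awerbuch}]\label{fact:spanner}
A compact subset of a finite-dimensional real vector space contains a basis of its span in which all of
its elements have coordinates in $[-1,1]$.
\end{fact}

\begin{fact}[Hoeffding--Azuma~{\cite[Appendix A]{cbl}}]\label{fact:azuma}
Let $V_1,\ldots,V_m\in[-2,2]$ be adapted to a filtration $(\mathcal F_j)$, and let $\xi>0$. Then
$m^{-1}\sum_j(V_j-\E[V_j\mid\mathcal F_{j-1}])>\xi$ with probability at most $e^{-m\xi^2/8}$.
\end{fact}

\begin{fact}[Exponential weights~{\cite[Theorem 2.2]{cbl}}]\label{fact:hedge}
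Let $\gamma_1,\ldots,\gamma_m$ map a finite set $\mathcal G$ to $[-2,2]$, and let $q_j$ be the probability
vector on $\mathcal G$ proportional to $\exp(\xi\sum_{j'<j}\gamma_{j'})$. Then
$\max_{G\in\mathcal G}\sum_j\gamma_j(G)\le\sum_jq_j(\gamma_j)+\xi^{-1}\ln|\mathcal G|+2\xi m$.
\end{fact}

\section{Main Results}\label{sec:main}

\subsection{Problem formulation and guarantee}

\begin{assumption}[Sparse Q-functions]\label{ass:sparse}
There are $d,B\ge1$ and unknown sets $I_h\subset\overline{1,n}$ with $|I_h|\le d$ such that, for every
$\pi$ and $h$, one has $Q^\pi=\phi_{\bw}$ on $\fZ_h$ for some $\bw$ supported on $I_h$ with
$\|\bw\|_1\le B$.
\end{assumption}

It suffices to assume this for deterministic policies. Indeed, no state is visited twice, so every $Q^\pi$
is a convex combination of their Q-functions. To measure how much there is to explore, define
\[
\Gam_h^\pi\coloneqq\E^\pi\Big[\frac1A\sum_a\bphi(S_h,a)\bphi(S_h,a)^\top\Big],\qquad
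\Delta(\bm M)\coloneqq\max\Big\{\operatorname{tr}(\bm X\bm M):\bm X\succeq0,\ \sum_{i,l}|X_{il}|\le1\Big\}.
\]
The function $\Delta$ is the value of a semidefinite program. It is monotone in the semidefinite order and
$1$-Lipschitz in the entrywise maximum norm, and $\bw^\top\bm M\bw\le\Delta(\bm M)\|\bw\|_1^2$.

\begin{assumption}[Exploration constant]\label{ass:C}
There is $C\ge1$ such that, for every $h$ and $\lambda\in(0,1]$, any policies $\pi_1,\ldots,\pi_T$ with
$\Delta(\Gam_h^{\pi_t}-\sum_{t'<t}\Gam_h^{\pi_{t'}})>\lambda$ for all $t\in\overline{1,T}$ satisfy
$T\le C/\lambda$.
\end{assumption}

This is a condition of eluder type~\cite{russo,jin}. It does not provide the agent with any exploratory
policy or data.

\begin{proposition}\label{prop:C}
Assumption~\ref{ass:C} holds with each of the following constants.
\begin{enumerate}
\item[(i)] $C=C_{\rm cov}\coloneqq\max_h\sum_{s\in\fS_h}\max_\pi p_h^\pi(s)$, the coverability coefficient
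of the states~\cite{xie}.
\item[(ii)] $C=d$, if the transition matrix between any two consecutive layers has rank at most $d$.
\item[(iii)] $C=9n_0^2$, if for each $h$ the matrices $\Gam_h^\pi$ are block diagonal, with one fixed block
of $n_0\ge1$ coordinates and a remaining block that does not depend on $\pi$. In particular, $C=9n^2$ is
always valid.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:C}.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:sparse} and~\ref{ass:C} hold. Let $\epsilon,\delta\in(0,1)$ and
\[
L\coloneqq\lceil20\,dBAHC/\epsilon\rceil .
\]
With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns a policy $\hat\pi$ with
$\mathcal J(\hat\pi)\le\mathcal J(\pi^*)+\epsilon$. It uses at most $L^{c_0}\ln^2(2n/\delta)$ episodes,
where $c_0$ is an absolute constant. Its running time is polynomial in $n$, $L$, $\ln(1/\delta)$, and the
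bit length of the observations.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:main}, which builds on Section~\ref{sec:forecast} and gives $c_0=3200$.
\end{IEEEproof}

\begin{remark}
In case~(i) of Proposition~\ref{prop:C}, nothing is assumed about the irrelevant features except
boundedness. Case~(ii) recovers the guarantee of~\cite{gmr} for sparse linear MDPs, although not their
extension to $\ell_1$-bounded linear MDPs without a common support. Case~(iii) applies when all but $n_0$
features are bounded zero-mean noise, drawn independently at each visit and regarded as part of the state.
This is a bounded version of the model in the tests of~\cite{suzuki}, and no coverability is needed for
it. Taking $d=n_0=n$ also removes the classification oracle from the setting of~\cite{mhammedi}.
\end{remark}

The familiar needle-in-a-tree example (cf.~\cite{du,haoonline}) shows that neither $C$ nor $A$ can be
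dropped from Theorem~\ref{thm:main}. Take $A=2$ for the former and $H=1$ for the latter.

\begin{proposition}\label{prop:lower}
For all $A\ge2$ and $H\ge1$, there is a family of MDPs with $d=B=2$, $C_{\rm cov}=A^{H-1}$, and $n=A^H+1$
with the following property. If $\epsilon<1/2$, an algorithm that returns an $\epsilon$-optimal policy with
probability at least $1-\delta$ on every member needs a budget of at least $(1-\delta)AC_{\rm cov}-1$
episodes.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:C}.
\end{IEEEproof}

\subsection{The algorithm}

The parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
\lambda_1\coloneqq L^{-10},\quad\omega\coloneqq L^{-36},\quad\lambda_2\coloneqq L^{-73},\quad
\kappa\coloneqq L^{-774},\quad\xi\coloneqq L^{-776},\\
R\coloneqq L^{37},\quad R_0\coloneqq L^{110},\quad b\coloneqq5dB,\quad
m\coloneqq\lceil L^{1556}\ln(2n/\delta)\rceil,\quad T_r\coloneqq1+HC/\lambda_r\quad(r=1,2).
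\end{gathered}
\end{equation}
No attempt is made to optimize them. Note that $L\ge20$, $b\le L/4$, and $AT_r\le L/(10\lambda_r)$.

For each layer, the algorithm keeps a \emph{coarse} list $\Psi_h^{(1)}$ and a \emph{fine} list
$\Psi_h^{(2)}$ of policies. The first supplies data for planning and the second for forecasting. Put
\[
\Lam_h^{(r)}\coloneqq\sum_{\psi\in\Psi_h^{(r)}}\Gam_h^\psi,\qquad
\nu_h\coloneqq\sum_{\psi\in\Psi_h^{(1)}}p_h^\psi .
\]
A hat on a matrix means that each $\Gam_h^\psi$ is replaced by its empirical mean over $m$ episodes. By
construction,
\begin{equation}\label{eq:nested}
\Psi_h^{(r)}\text{ is a sublist of }\Psi_{h+1}^{(r)},\text{ it contains }\pi_0,\text{ and its members act
uniformly on layers }h,\ldots,H.
\end{equation}
In particular, $\Lam_h^{(1)}=\nu_h(\bphi\bphi^\top)$.

\begin{algorithm}[t]
\caption{Sparse policy search with exploration}\label{alg:main}
\begin{algorithmic}[1]
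\State Set every list to $(\pi_0)$, and estimate $(\Gam_h^{\pi_0})_h$ from $m$ episodes
\For{$h=1,\ldots,H-1$}\label{line:pass}\Comment{a \emph{pass} starts here}
\State Obtain $\bw_1,\ldots,\bw_m$ from Algorithm~\ref{alg:forecast} at layer $h$
\State For each $j$, call \Call{Plan}{$h,Y$} with $Y_k\coloneqq\phi_{\bar\bw_j}(Z_h)$ for all $k\le h$
\EndFor
\State \Return \Call{Plan}{$H,Y$} with $Y_k\coloneqq-\sum_{t=k}^Hg(Z_t)$
\Statex
\Procedure{Plan}{$h,Y$}
\State $\hat\pi\gets\pi_0$
\For{$k=h,\ldots,1$}
\State For each $\psi\in\Psi_k^{(1)}$, \textsc{Probe} the policy that follows $\psi$ up to layer $k$ and
$\hat\pi$ after layer $k$
\State $\hat{\bm c}_k\gets$ the sum, over these probes, of the empirical means of $Y_k\bphi(Z_k)$
\State Choose $\bm\theta_k\in\argmin_{\|\bm\theta\|_1\le R}\,
\bm\theta^\top\hat\Lam_k^{(1)}\bm\theta-2\hat{\bm c}_k^\top\bm\theta$
\State On $\fS_k$, let $\hat\pi$ take the first action in $\argmax_a\phi_{\bm\theta_k}(s,a)$
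\EndFor
\State \textsc{Probe} $\hat\pi$, and \Return $\hat\pi$
\EndProcedure
\Statex
\Procedure{Probe}{$\pi$}
\State Run $m$ episodes of $\pi$; for all $r,h$, compute $\Delta(\hat\Gam_h^\pi-\hat\Lam_h^{(r)})$ to within
$\lambda_r/2$
\If{the computed value exceeds $2\lambda_r$ for some $(r,h)$}
\State Fix one such pair; let $\psi$ follow $\pi$ before layer $h$ and $\pi_0$ from layer $h$ on
\State Append $\psi$ to $\Psi_h^{(r)},\ldots,\Psi_H^{(r)}$, and estimate $(\Gam_t^\psi)_t$ from $m$ new
episodes
\State If $|\Psi_H^{(r)}|>T_r$, halt with failure; otherwise abandon the pass and restart at
line~\ref{line:pass}
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

The exploration objectives at layer $h<H$ come from forecasting the \emph{previous} feature vector
$\bphi(Z_h)$ from the next state $S_{h+1}$. Let $\sigma$ be the average of $p_h^\psi$ over
$\psi\in\Psi_h^{(2)}$, and put
\[
\Sig\coloneqq\sigma(\bphi\bphi^\top)=\Lam_h^{(2)}/|\Psi_h^{(2)}|,\qquad
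\Omega(\bw)\coloneqq\|\bw\|_1+\lambda_1^{-1}\|\hat\Lam_h^{(1)}\bw\|_\infty .
\]
A forecast $\by\in[-1,1]^n$ is turned into a weight vector by the pair of dual linear programs
\begin{equation}\label{eq:lp}
\min_{\bw}\big\{\|\by-\hat\Sig\bw\|_\infty+\kappa\Omega(\bw)\big\}
=\max\big\{\bm\zeta^\top\by:\ \|\bm\zeta\|_1\le1,\ \bm\zeta^\top\hat\Sig\bv\le\kappa\Omega(\bv)\ \ \forall\bv\big\}.
\end{equation}
Let $\bw(\by)$ and $\bm\zeta(\by)$ be the solutions returned by a fixed deterministic solver. Let
$\mathcal T$ consist of the following maps of $\by$, called \emph{tests}:
\[
\bm\zeta(\by),\qquad\bar\bw(\by),\qquad\bm e_i,\qquad(\hat\Sig\bar\bw(\by))_l\,\bm e_i
\qquad(i,l\in\overline{1,n}).
\]
All tests take values in the unit $\ell_1$ ball, and $|\mathcal T|\le4n^2$. Let $\chi_{il}(x)\in[-1,1]$ be
the covariance of the $i$th and $l$th features at the state $x$ under a uniform action. Finally, let
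$\mathcal G$ be the family of the at most $8n^4$ maps $(x,\by)\mapsto\pm\chi_{il}(x)\bt(\by)$ with
$\bt\in\mathcal T$.

\begin{algorithm}[t]
\caption{Backward forecasting at layer $h$}\label{alg:forecast}
\begin{algorithmic}[1]
\For{$j=1,\ldots,m$}
\State Run a uniformly chosen member of $\Psi_h^{(2)}$, and set $(z_j,x_j)\coloneqq(Z_h,S_{h+1})$
\State Set $q_j\propto\exp(\xi\sum_{j'<j}\gamma_{j'})$ on $\mathcal G$, and
$\bm G_j(\by)\coloneqq\sum_{G\in\mathcal G}q_j(G)\,G(x_j,\by)$
\State Run \eqref{eq:fb} with $\bm G=\bm G_j$, and draw $\by_j$ uniformly from $\by^{(1)},\ldots,\by^{(K)}$
\State Set $\gamma_j(G)\coloneqq G(x_j,\by_j)^\top(\bphi(z_j)-\by_j)$ for $G\in\mathcal G$, and
$\bw_j\coloneqq\bw(\by_j)$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Exploration objectives from a non-monotone inclusion}\label{sec:forecast}

\subsection{Solving the inclusion on average}

An ideal forecast in Algorithm~\ref{alg:forecast} would solve
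$\bm0\in-\bm G(\by)+\partial\iota_{[-1,1]^n}(\by)$, where $\iota$ is the indicator function of convex
analysis. The operator $-\bm G$ need not be monotone or continuous, and a solution may not exist. A
solution on average is enough here, and the forward-backward iteration provides one:
\begin{equation}\label{eq:fb}
\by^{(1)}\coloneqq\bm0,\qquad
\by^{(k+1)}\coloneqq P_{[-1,1]^n}\big(\by^{(k)}+\xi\bm G(\by^{(k)})\big),\qquad
k\le K\coloneqq\lceil n/\xi^2\rceil ,
\end{equation}
where $P_{[-1,1]^n}$ is the metric projection. The next lemma is an instance of the reduction
in~\cite{farina}.

\begin{lemma}[Calibration]\label{lem:calib}
With probability at least $1-e^{-m\xi^2/8}$, for all $i,l$ and $\bt\in\mathcal T$,
\[
\Big|\frac1m\sum_j\chi_{il}(x_j)\,\bt(\by_j)^\top(\bphi(z_j)-\by_j)\Big|\le6\xi .
\]
\end{lemma}

\begin{IEEEproof}
Since $\|\bm G_j(\by)\|_2\le1$, every $\bm o\in[-1,1]^n$ satisfies
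\[
\|\by^{(k+1)}-\bm o\|_2^2\le\|\by^{(k)}-\bm o\|_2^2-2\xi\bm G_j(\by^{(k)})^\top(\bm o-\by^{(k)})+\xi^2 .
\]
Summation gives $K^{-1}\sum_k\bm G_j(\by^{(k)})^\top(\bm o-\by^{(k)})\le\xi$. With $\bm o=\bphi(z_j)$, the
conditional mean of $q_j(\gamma_j)\in[-2,2]$ given the past is therefore at most $\xi$. By
Fact~\ref{fact:azuma}, $m^{-1}\sum_jq_j(\gamma_j)\le2\xi$ with the stated probability.
Fact~\ref{fact:hedge} and $m\xi^2\ge\ln(8n^4)$ then give the bound $5\xi$. The remaining $\xi$ allows for
finite precision: $q_j$ may be rounded to within $\xi/4$ in $\ell_1$, and each iterate to a point of the
cube within $\xi^2/(4\sqrt n)$ in $\ell_2$.
\end{IEEEproof}

\subsection{Calibrated forecasts are nearly realizable}

Let $\cD_h$ be the convex hull of the restrictions to $\fZ_h$ of all differences $Q^\pi-Q^{\pi'}$. It is
compact and symmetric. Each member takes values in $[-1,1]$ and equals $\phi_{\bw}$ for some $\bw$
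supported on $I_h$ with $\|\bw\|_1\le2B$.

\begin{lemma}\label{lem:closure}
Under Assumption~\ref{ass:sparse}, the following hold.
\begin{enumerate}
\item[(i)] If $D\in\cD_h$ and $k\le h$, then $\E^\pi[D(Z_h)\mid Z_k=\cdot\,]\in\cD_k$ for every $\pi$.
\item[(ii)] If $f=\Var D$ with $D\in\cD_{h+1}$, then $\cP(f\varrho)\in\cD_h$ for every
$\varrho\colon\fS_{h+1}\to[-1,1]$.
\item[(iii)] For such $f$, there are vectors $\bv_x$ supported on $I_h$ with
$f(x)\cP(x\mid\cdot)=\phi_{\bv_x}$ on $\fZ_h$ and $\sum_{x\in\fS_{h+1}}\|\bv_x\|_1\le2dB$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) By convexity, assume $D=Q^{\pi_1}-Q^{\pi_2}$. Consider the two policies that follow $\pi$ up to layer
$h$, and $\pi_1$ or $\pi_2$ afterwards. Their losses before layer $h$ cancel, so the stated function is the
difference of their Q-functions.

(ii) Let $\ell(x)\le2$ be the length of the range of $D(x,\cdot)$. Then
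$f(x)\le\ell(x)^2/4\le\ell(x)/2$. Hence there are policies with $D(x,\pi_1)-D(x,\pi_2)=2f(x)\varrho(x)$
for all $x$. Now apply (i), symmetry, and convexity.

(iii) Fact~\ref{fact:spanner} gives a basis $(D_i)$ in $\cD_h$ with at most $d$ members. By (ii), one can
write $f(x)\cP(x\mid\cdot)=\sum_ic_i(x)D_i$. For $\varrho=\operatorname{sign}c_i$, the $i$th coordinate of
$\cP(f\varrho)\in\cD_h$ is $\sum_x|c_i(x)|$, which is thus at most $1$. Substitute the weight vectors of the
$D_i$.
\end{IEEEproof}

By (i), an objective in a multiple of $\cD_h$ has sparse Q-functions, so it can be optimized by
regression. The distance to such objectives is measured by the seminorms
\begin{align*}
\|F\|_*&\coloneqq\sup\big\{\|F\|_{p_h^\pi}:\ \pi\text{ satisfies }\Delta(\Gam_h^\pi-\Lam_h^{(2)})\le3\lambda_2\big\},\\
\cN(\bw)&\coloneqq\min\big\{\|\phi_{\bw}-D\|_*+\omega c:\ c\ge0,\ D\in c\,\cD_h\big\}.
\end{align*}
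They appear only in the analysis. Clearly $\cN(\bw)\le\|\phi_{\bw}\|_*\le\|\bw\|_1$.

\begin{theorem}\label{thm:forecast}
Suppose that Assumption~\ref{ass:sparse} holds, that $|\Psi_h^{(r)}|\le T_r$ for $r=1,2$, and that the
stored estimates $\hat\Gam_h^\psi$ have entrywise error at most $\xi$. Fix $f=\Var D$ with $D\in\cD_{h+1}$
and $\nu_h(\cP f)\le\lambda_1$, and write $\Av[V_j]\coloneqq m^{-1}\sum_jf(x_j)V_j$. With probability at
least $1-9n^2e^{-m\xi^2/8}$, the output of Algorithm~\ref{alg:forecast} satisfies:
\begin{enumerate}
\item[(i)] $\Av[\Omega(\bw_j)]\le b$;
\item[(ii)] $\|\cP f-\Av[\phi_{\bw_j}]\|_*\le3b\omega$;
\item[(iii)] $\Av[\cN(\bw_j)]\le5db\sqrt\omega$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:forecast}.
\end{IEEEproof}

\begin{remark}
Thus the unknown function $\cP f$ is nearly a nonnegative combination of known objectives, and these are
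nearly realizable one by one. The idea behind (iii) is as follows. Since $f$ is a sparse combination of the
$\chi_{il}$, the forecasts are calibrated with weight $f$. By Lemma~\ref{lem:closure}(ii), the range of
their weighted second-moment matrix then consists of realizable functions, up to a small error. The range
of a sum of positive semidefinite matrices contains the range of each summand. Nothing is claimed about
the forecasts at states with $f=0$.
\end{remark}

\section{Conclusions}\label{sec:concl}

Sparsity of the Q-functions, together with a bounded exploration constant, was shown to suffice for
learning a near-optimal policy in polynomial time from a number of episodes that is polylogarithmic in the
size of the dictionary. The guarantee is not conditional on an evaluation error, and the dynamics need not
be linear.

The exponents rule out practical use of the algorithm, and no numerical tests are reported. The theorem
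concerns finite horizons and exact realizability with a common support, and it makes no claim about the
estimator of~\cite{suzuki}. Open directions include (i) moderate exponents, (ii) approximate realizability,
and (iii) weights that are $\ell_1$-bounded without a common support.

\appendices

\section{Proof of Theorem~\ref{thm:forecast}}\label{app:forecast}

Write $I\coloneqq I_h$, and take $(\bv_x)$ from Lemma~\ref{lem:closure}(iii). For a policy $\pi$ in the
definition of $\|\cdot\|_*$,
\[
\|\phi_{\bw}\|_{p_h^\pi}^2\le A\,\bw^\top\Gam_h^\pi\bw\le AT_2\|\bw\|_1\|\Sig\bw\|_\infty+3A\lambda_2\|\bw\|_1^2 .
\]
Since $AT_2\le R_0\omega$ and $3A\lambda_2\le\omega^2$, it follows that
\begin{equation}\label{eq:star}
\|\phi_{\bw}\|_*\le R_0\|\Sig\bw\|_\infty+\omega\|\bw\|_1\qquad\forall\bw\in\R^n .
\end{equation}

\emph{Step 1: the basic identity.} The law of $\by_j$ depends only on the earlier rounds and on $x_j$. Let
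$\mathcal K_j(x)$ be the law that would be used if $x_j=x$. For a map $\bt$ of the forecast, put
$\bt^\sharp(x)\coloneqq m^{-1}\sum_j\E_{\by\sim\mathcal K_j(x)}\bt(\by)$. Given the earlier rounds, the
variable $f(x_j)\bt(\by_j)^\top\bphi(z_j)\in[-1,1]$, for $\bt\in\mathcal T$, has mean
\[
\sum_{z,x}\sigma(z)\cP(x\mid z)f(x)\,\E_{\by\sim\mathcal K_j(x)}\bt(\by)^\top\bphi(z)
=\sum_x\E_{\by\sim\mathcal K_j(x)}\bt(\by)^\top\Sig\bv_x .
\]
Apply Fact~\ref{fact:azuma} to each test and each sign. Moreover, $D=\phi_{\bm\theta}$ with
$\|\bm\theta\|_1\le2B$, so $f=\sum_{i,l}\theta_i\theta_l\chi_{il}$, and Lemma~\ref{lem:calib} gives
$|\Av[\bt(\by_j)^\top(\bphi(z_j)-\by_j)]|\le24B^2\xi$. Hence, with the stated probability,
\begin{equation}\label{eq:basic}
\Big|\Av[\bt(\by_j)^\top\by_j]-\sum_x\bt^\sharp(x)^\top\Sig\bv_x\Big|\le25B^2\xi\qquad\forall\bt\in\mathcal T .
\end{equation}
The rest of the proof is deterministic.

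\emph{Step 2: proof of (i).} Since $\phi_{\bv_x}\ge0$, one has
$\|\Lam_h^{(1)}\bv_x\|_\infty\le\nu_h(\phi_{\bv_x})$. These numbers sum to $\nu_h(\cP f)\le\lambda_1$.
Therefore
\[
\sum_x\Omega(\bv_x)\le2dB+1+2dB\,T_1\xi/\lambda_1\le2dB+2 .
\]
Each $\bm\zeta^\sharp(x)$ is feasible for the dual program in \eqref{eq:lp}, by convexity. Thus
$\bm\zeta^\sharp(x)^\top\Sig\bv_x\le\kappa\Omega(\bv_x)+\xi\|\bv_x\|_1$. Using \eqref{eq:lp} and
\eqref{eq:basic} with $\bt=\bm\zeta$,
\[
\Av\big[\|\by_j-\hat\Sig\bw_j\|_\infty+\kappa\Omega(\bw_j)\big]\le\kappa(2dB+2)+(2dB+25B^2)\xi\le\kappa b .
\]
This proves (i). As $\xi\le\kappa$, it also gives $\Av[\|\by_j-\Sig\bw_j\|_\infty]\le\kappa b$.

Now replace $\by_j$ by $\Sig\bw_j$ as the second factor in \eqref{eq:basic}, at a cost of $\kappa b$. Also
replace $\hat\Sig$ by $\Sig$ in the last family of tests, at a cost of $2\xi b$. The result is
\begin{equation}\label{eq:key}
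\Big|\Av[\bt(\by_j)^\top\Sig\bw_j]-\sum_x\bt^\sharp(x)^\top\Sig\bv_x\Big|\le2\kappa b
\quad\text{for }\bt(\by)\in\big\{\bar\bw(\by),\ \bm e_i,\ (\Sig\bar\bw(\by))_l\,\bm e_i\big\}.
\end{equation}
For a linear combination of these maps, the bound is multiplied by the $\ell_1$ norm of the coefficients.

\emph{Step 3: proof of (ii).} Let $\bu\coloneqq\Av[\bw_j]$ and $\bv\coloneqq\sum_x\bv_x$, so that
$\phi_{\bv}=\cP f$. The tests $\bm e_i$ give $\|\Sig(\bu-\bv)\|_\infty\le2\kappa b$, while
$\|\bu-\bv\|_1\le2b$. By \eqref{eq:star}, $\|\phi_{\bu}-\cP f\|_*\le2\kappa bR_0+2b\omega\le3b\omega$.

\emph{Step 4: the forecasts are close to the span of the relevant features.} Let $\R^I$ be the space of
vectors supported on $I$, and $\dist(\bw)\coloneqq\min_{\bv\in\R^I}\|\phi_{\bw}-\phi_{\bv}\|_\sigma$. Put
$\vartheta\coloneqq\kappa^{2/3}$, and let $\bm J$ be $(\Sig_{II}+\vartheta\,\mathrm{Id})^{-1}$, padded with
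zeros to order $n$. The vector $\bm c\coloneqq\bm J\Sig\bar\bw$ minimizes
$\|\phi_{\bar\bw}-\phi_{\bv}\|_\sigma^2+\vartheta\|\bv\|_2^2$ over $\bv\in\R^I$. The minimum equals
$(\bar\bw-\bm c)^\top\Sig\bar\bw$ and is at most $1$, so $\|\bm c\|_2\le\vartheta^{-1/2}$. The normal
equation says that $\Sig(\bar\bw-\bm c)$ agrees with $\vartheta\bm c$ on $I$. Hence
$\bt\coloneqq\bar\bw-\bm J\Sig\bar\bw$ satisfies
\[
\bt^\top\Sig\bw\ge\dist(\bw)^2/\|\bw\|_1,\qquad
|\bt^\top\Sig\bv_x|=\vartheta|\bm c^\top\bv_x|\le\sqrt\vartheta\,\|\bv_x\|_1 .
\]
With $\bw=\bw(\by)$, this $\bt$ is a combination of the maps in \eqref{eq:key}, and its coefficients have
$\ell_1$ norm at most $1+d^2/\vartheta$. Consequently,
\[
\Av[\dist(\bw_j)^2/\|\bw_j\|_1]\le b\sqrt\vartheta+4d^2\kappa b/\vartheta\le5d^2b\,\kappa^{1/3}.
\]
By (i) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dist}
\Av[\dist(\bw_j)]\le3db\,\kappa^{1/6}.
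\end{equation}

\emph{Step 5: reduction to $d$ linear functionals.} Consider the compact set
\[
\mathcal A\coloneqq\big\{\ba:\ \|\ba\|_1\le R_0,\ \ \ba^\top\Sig\bv\le\cN(\bv)+\omega\|\bv\|_1\ \ \forall\bv\in\R^n\big\}.
\]
Fix $\bw$. Since $\cN$ is a seminorm, there is $\bm\ell$ with $\bm\ell^\top\bw=\cN(\bw)$ and
$\bm\ell^\top\bv\le\cN(\bv)$ for all $\bv$. By \eqref{eq:star}, $\cN$ is bounded by the support function of
the compact convex set $\{\Sig\ba+\bm r:\|\ba\|_1\le R_0,\ \|\bm r\|_\infty\le\omega\}$. Hence
$\bm\ell=\Sig\ba+\bm r$ for such a pair. This $\ba$ belongs to $\mathcal A$, and
$\cN(\bw)\le\ba^\top\Sig\bw+\omega\|\bw\|_1$.

Apply Fact~\ref{fact:spanner} to $\{(\Sig\ba)_I:\ba\in\mathcal A\}$, and let
$\ba_1,\ldots,\ba_{d'}\in\mathcal A$, $d'\le d$, represent the basis. Every $\ba\in\mathcal A$ is then
$\sum_ic_i\ba_i+\ba'$ with $|c_i|\le1$, $(\Sig\ba')_I=\bm0$, and $\|\ba'\|_1\le2dR_0$. For $\bv\in\R^I$,
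\[
\ba'^\top\Sig\bw=\ba'^\top\Sig(\bw-\bv)\le2dR_0\|\phi_{\bw}-\phi_{\bv}\|_\sigma .
\]
It follows that
\begin{equation}\label{eq:reduce}
\cN(\bw)\le\sum_{i=1}^{d'}|\ba_i^\top\Sig\bw|+2dR_0\dist(\bw)+\omega\|\bw\|_1\qquad\forall\bw\in\R^n .
\end{equation}

\emph{Step 6: proof of (iii).} Fix $\ba\in\mathcal A$, and put
$\varrho(\by)\coloneqq\ba^\top\Sig\bar\bw(\by)$. Since $\cN\le\|\cdot\|_1$, one has $|\varrho(\by)|\le2$ for
\emph{every} $\by$, although $\|\ba\|_1$ may be as large as $R_0$. Let
\[
\bu\coloneqq\Av[\varrho(\by_j)\bw_j],\qquad\bv\coloneqq\sum_x\varrho^\sharp(x)\bv_x .
\]
Both vectors have $\ell_1$ norm at most $2b$, and $\phi_{\bv}=\cP(f\varrho^\sharp)\in2\cD_h$ by
Lemma~\ref{lem:closure}(ii). Applying \eqref{eq:key} to the maps $\varrho(\by)\bm e_i$ gives
$\|\Sig(\bu-\bv)\|_\infty\le2\kappa bR_0$. By \eqref{eq:star},
\[
\cN(\bu)\le\|\phi_{\bu}-\phi_{\bv}\|_*+2\omega\le2\kappa bR_0^2+4b\omega+2\omega\le6b\omega .
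\]
Evaluating the same functional at $\bu$ produces a sum of squares:
\[
\Av\big[(\ba^\top\Sig\bw_j)^2/\|\bw_j\|_1\big]=\ba^\top\Sig\bu\le\cN(\bu)+\omega\|\bu\|_1\le8b\omega .
\]
By (i) and the Cauchy--Schwarz inequality, $\Av[|\ba^\top\Sig\bw_j|]\le3b\sqrt\omega$. Insert this bound
and \eqref{eq:dist} into \eqref{eq:reduce}:
\[
\Av[\cN(\bw_j)]\le3db\sqrt\omega+6d^2bR_0\kappa^{1/6}+b\omega\le5db\sqrt\omega ,
\]
because $6dR_0\kappa^{1/6}=6dL^{-19}\le\sqrt\omega$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{A comparison policy}

The lists do not change during a pass. Given the lists, define a policy $\pi^\circ$, one layer after
another, as follows. It acts uniformly on
\[
U_h\coloneqq\{s\in\fS_h:\ p_h^{\pi^\circ}(s)>\nu_h(s)/\lambda_1\}
\]
and follows $\pi^*$ on the rest of $\fS_h$. Then $\nu_h(U_h)\le\lambda_1$.

\begin{lemma}\label{lem:cover}
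For every function $F$ on $\fZ_h$,
$\E^{\pi^\circ}\max_a|F(S_h,a)|\le A\lambda_1^{-1/2}\|F\|_{\nu_h}$.
\end{lemma}

\begin{IEEEproof}
It is first shown that $p_h^{\pi^\circ}(s)\le A\nu_h(s)/\lambda_1$ for all $s$. This is clear for $h=1$.
Assume it at layer $h$. Whether or not $s\in U_h$, one has
$p_h^{\pi^\circ}(s,a)\le\nu_h(s)/\lambda_1=A\nu_h(s,a)/\lambda_1$. By \eqref{eq:nested},
$\sum_z\nu_h(z)\cP(x\mid z)\le\nu_{h+1}(x)$, which gives the claim at layer $h+1$. Hence
$\E^{\pi^\circ}\max_aF(S_h,a)^2\le A^2\lambda_1^{-1}\|F\|_{\nu_h}^2$, and Jensen's inequality concludes.
\end{IEEEproof}

For $t\in\overline{1,H}$ and $k<t$, define
\[
e_t(s)\coloneqq Q^*(s,\pi^\circ)-Q^*(s,\pi^*)\quad(s\in\fS_t),\qquad
D_{k,t}\coloneqq\E^{\pi_0}[e_t(S_t)\mid Z_k=\cdot\,],\qquad f_{k,t}\coloneqq\Var D_{k,t}.
\]
The function $e_t$ takes values in $[0,1]$ and vanishes outside $U_t$. Consider the two policies that act
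uniformly before layer $t$, follow $\pi^\circ$ or $\pi^*$ at layer $t$, and follow $\pi^*$ afterwards.
Their Q-functions differ by $D_{k,t}$ on $\fZ_k$, so $D_{k,t}\in\cD_k$. Since $0\le D_{k,t}\le1$, one has
$f_{k,t}(s)\le D_{k,t}(s,\pi_0)$. By \eqref{eq:nested},
\begin{equation}\label{eq:rare}
\nu_{k-1}(\cP f_{k,t})\le\nu_k(f_{k,t})\le\nu_k(D_{k,t})\le\nu_t(e_t)\le\lambda_1 ,
\end{equation}
where the first term is absent for $k=1$. These functions are determined at the start of the pass.
Theorem~\ref{thm:forecast} therefore applies to $f_{h+1,t}$ at layer $h$.

\subsection{Cost and the good event}

Each restart lengthens $\Psi_H^{(1)}$ or $\Psi_H^{(2)}$, so there are at most $T_1+T_2\le L^{74}$ passes. A
pass makes at most $Hm$ calls of \textsc{Plan}, each with at most $HT_1+1$ probes. Including the forecasts
and the stored estimates, the whole run uses at most $L^{87}m$ batches of $m$ episodes. This is at most
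$L^{3200}\ln^2(2n/\delta)$ episodes.

Every policy is stored as at most $H$ weight vectors. The computation consists of polynomially many
elementary operations, linear programs, convex quadratic programs, and semidefinite programs. The last are
over a fixed bounded convex body and are solved to inverse-polynomial accuracy. With the rounding allowed
in Lemma~\ref{lem:calib}, all of this takes polynomial time~\cite{gls,kozlov}.

Let $\mathcal E$ be the event that (a) every entry of every empirical mean is within $\xi$ of its
expectation, and (b) every call of Algorithm~\ref{alg:forecast} satisfies the conclusions of
Theorem~\ref{thm:forecast} for all the functions $f_{h+1,t}$ of its pass. Given a past without violations,
a batch causes a violation with probability at most $9Hn^2e^{-m\xi^2/8}$, by Fact~\ref{fact:azuma} and
Theorem~\ref{thm:forecast}. Since $m\xi^2\ge L^4\ln(2n/\delta)$ and $L\ge20$,
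\[
\Pr(\mathcal E^c)\le L^{88}mn^2e^{-m\xi^2/8}\le\delta .
\]
Assume $\mathcal E$ from now on. As $(1+T_r)\xi\le\lambda_r/2$, each value computed by \textsc{Probe} is
within $\lambda_r$ of $\Delta(\Gam_h^\pi-\Lam_h^{(r)})$. By the monotonicity of $\Delta$, the policies that
cause a restart at a given pair $(r,h)$ form a sequence as in Assumption~\ref{ass:C}, with
$\lambda=\lambda_r$. There are at most $C/\lambda_r$ of them. Thus the algorithm never halts with failure,
and some pass is completed. Every policy $\pi$ probed in this last pass satisfies
\begin{equation}\label{eq:passed}
\Delta(\Gam_h^\pi-\Lam_h^{(r)})\le3\lambda_r\qquad\text{for all }r,h .
\end{equation}
All objects below refer to the last pass.

\subsection{Planning}

\begin{lemma}\label{lem:plan}
The policy $\hat\pi_j$ computed for $\bw_j$ at layer $h$ satisfies
\[
\E^{\pi^\circ}\phi_{\bw_j}(Z_h)\le\E^{\hat\pi_j}\phi_{\bw_j}(Z_h)+L^{12}\big(\cN(\bw_j)+\omega\|\bw_j\|_1\big).
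\]
The returned policy satisfies $\mathcal J(\hat\pi)\le\mathcal J(\pi^\circ)+L^{12}\omega$.
\end{lemma}

\begin{IEEEproof}
Consider any call of \textsc{Plan}, with output $\hat\pi$, and let
$F_k(z)\coloneqq\E^{\hat\pi}[Y_k\mid Z_k=z]$. This function depends only on the layers of $\hat\pi$ that
are fixed before stage $k$. Suppose that, for some $\eta\ge0$ and each $k$, there is $\bv_k$ with
\begin{equation}\label{eq:approx}
\|\bv_k\|_1\le R,\qquad\|\phi_{\bv_k}-F_k\|_{\nu_k}\le\sqrt{T_1}\,\eta .
\end{equation}
On the ball $\|\bm\theta\|_1\le R$, the objective minimized at stage $k$ differs from
$\|\phi_{\bm\theta}-F_k\|_{\nu_k}^2-\|F_k\|_{\nu_k}^2$ by at most $3T_1\xi R^2$. Since
$6\xi R^2\le\omega^2$, it follows that $\|\phi_{\bm\theta_k}-F_k\|_{\nu_k}\le\sqrt{T_1}(\eta+\omega)$. The
policy $\hat\pi$ is greedy for $\phi_{\bm\theta_k}$. Hence Fact~\ref{fact:pdl} and Lemma~\ref{lem:cover}
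give
\[
\E^{\pi^\circ}Y_1-\E^{\hat\pi}Y_1\le2\sum_k\E^{\pi^\circ}\max_a|(F_k-\phi_{\bm\theta_k})(S_k,a)|
\le2HA\sqrt{T_1/\lambda_1}\,(\eta+\omega)\le L^{12}(\eta+\omega).
\]
In the final call, $F_k=-Q^{\hat\pi}$, so \eqref{eq:approx} holds with $\eta=0$. This proves the second
claim.

For the first claim, let $c$ and $D\in c\,\cD_h$ attain $\eta\coloneqq\cN(\bar\bw_j)\le1$. Then
$c\le1/\omega$. By Lemma~\ref{lem:closure}(i), $\E^{\hat\pi}[D(Z_h)\mid Z_k=\cdot\,]=\phi_{\bv_k}$ with
$\|\bv_k\|_1\le2B/\omega\le R$. By Jensen's inequality, $\|\phi_{\bv_k}-F_k\|_{\nu_k}^2$ is at most the sum
of $\|D-\phi_{\bar\bw_j}\|_{p_h^\pi}^2$ over the policies $\pi$ probed at stage $k$. By \eqref{eq:passed},
each term is at most $\|D-\phi_{\bar\bw_j}\|_*^2\le\eta^2$. Thus \eqref{eq:approx} holds, and
multiplication by $\|\bw_j\|_1$ concludes.
\end{IEEEproof}

\subsection{The comparison policy is nearly optimal}

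Fix $f=f_{h+1,t}$ with $h\ge1$. Each $\hat\pi_j$ was probed, so \eqref{eq:passed} with $r=1$ and the bound
$T_1\xi\le\lambda_1$ give
\begin{equation}\label{eq:small}
\big(\E^{\hat\pi_j}\phi_{\bw_j}(Z_h)\big)^2\le A\,\bw_j^\top\Gam_h^{\hat\pi_j}\bw_j
\le A\big(\bw_j^\top\hat\Lam_h^{(1)}\bw_j+4\lambda_1\|\bw_j\|_1^2\big)\le4A\lambda_1\Omega(\bw_j)^2 .
\end{equation}
Each member of $\Psi_h^{(1)}$ was also probed, at stage $k=h$ of \textsc{Plan}. Hence
$\|F\|_{\nu_h}\le\sqrt{T_1}\|F\|_*$, and Lemma~\ref{lem:cover} yields
$\E^{\pi^\circ}|F(Z_h)|\le L^{12}\|F\|_*$ for every $F$. Combining this with Theorem~\ref{thm:forecast},
Lemma~\ref{lem:plan}, and \eqref{eq:small},
\begin{align*}
\E^{\pi^\circ}f(S_{h+1})=\E^{\pi^\circ}\cP f(Z_h)
&\le\Av\big[\E^{\pi^\circ}\phi_{\bw_j}(Z_h)\big]+3L^{12}b\omega\\
&\le2b\sqrt{A\lambda_1}+L^{12}\big(5db\sqrt\omega+4b\omega\big)\le L^{-4}.
\end{align*}
The last step uses $2b\sqrt A\le L/2$ and $5db\le L^2/16$. At the first layer,
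$\E f_{1,t}(S_1)\le\nu_1(f_{1,t})\le\lambda_1$ by \eqref{eq:rare}. Therefore
$\E^{\pi^\circ}f_{k,t}(S_k)\le L^{-4}$ for all $k<t$.

For every state, $|D_{k,t}(s,\pi^\circ)-D_{k,t}(s,\pi_0)|\le\sqrt{Af_{k,t}(s)}$. Also
$\E^{\pi_0}e_t(S_t)\le\nu_t(e_t)\le\lambda_1$. Fact~\ref{fact:pdl} with $\pi'=\pi_0$ and Jensen's inequality
now give
\[
\E^{\pi^\circ}e_t(S_t)\le\lambda_1+H\sqrt A\,L^{-2}.
\]
By Fact~\ref{fact:pdl} with $\pi'=\pi^*$, one has
$\mathcal J(\pi^\circ)-\mathcal J(\pi^*)=\sum_t\E^{\pi^\circ}e_t(S_t)$. Together with Lemma~\ref{lem:plan},
\[
\mathcal J(\hat\pi)-\mathcal J(\pi^*)\le H\lambda_1+H^2\sqrt A\,L^{-2}+L^{12}\omega\le\epsilon .
\tag*{$\blacksquare$}
\]

\section{Proofs of Propositions~\ref{prop:C} and~\ref{prop:lower}}\label{app:C}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:C}]
Take a sequence as in Assumption~\ref{ass:C}.

(i) For $\bm X$ feasible in the definition of $\Delta$, the function
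$s\mapsto A^{-1}\sum_a\bphi(s,a)^\top\bm X\bphi(s,a)$ takes values in $[0,1]$. Let
$M_t(s)\coloneqq\max_{t'\le t}p_h^{\pi_{t'}}(s)$ and $M_0\coloneqq0$. Then
$\lambda<\sum_s(M_t(s)-M_{t-1}(s))$ for each $t$. Summing over $t$ gives $T\lambda\le C_{\rm cov}$.

(ii) The state distributions at a layer form a compact set in a space of dimension at most $d$. By
Fact~\ref{fact:spanner}, all of them are bounded pointwise by the sum of at most $d$ of them. Thus
$C_{\rm cov}\le d$.

(iii) Let $\bm M_t$ be the block of order $n_0$ of $\Gam_h^{\pi_t}$, and let
$\bm V_t\coloneqq\lambda\,\mathrm{Id}+\sum_{t'\le t}\bm M_{t'}$. For $t\ge2$, the other block contributes a
nonpositive amount to the objective defining $\Delta$. Feasible matrices have trace at most $1$, so
$\bm M_t\not\preceq\bm V_{t-1}$, and therefore $\det\bm V_t\ge2\det\bm V_{t-1}$. Since
$\operatorname{tr}\bm M_t\le n_0$, this gives $2^{T-1}\le(1+T/\lambda)^{n_0}$. If $T\ge2$, the inequality
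$\ln(1+x)\le\sqrt x$ yields $(T/2)\ln2\le n_0\sqrt{T/\lambda}$. Hence $T\le9n_0^2/\lambda$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:lower}]
Let the state be the string of past actions, so that $\fZ_h=\mathfrak A^h$ and $C_{\rm cov}=A^{H-1}$. On
each layer, use a constant feature and the indicators of the pairs, padded with zeros. The only loss occurs
at layer $H$. It equals $0$ at one hidden string $z^*$ and $1$ elsewhere. On $\fZ_h$, every $Q^\pi$ equals
$1$ minus a multiple in $[0,1]$ of the indicator of the prefix of $z^*$. Thus $d=B=2$.

Draw $z^*$ uniformly, and couple the algorithm with its run on the MDP whose final loss is always $1$. The
runs agree until $z^*$ is played. With a budget of $M$ episodes, the latter run plays at most $M$ strings,
and its output gives probability above $1/2$ to at most one string. The probability of success is
therefore at most $(M+1)/A^H$.
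\end{IEEEproof}

\end{document}
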